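# The Lifetime of Spectral Bias: Shallow Softplus Networks Leave the Kernel Regime at Time $m^{0.586\ldots}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a two-layer softplus network of width $m$ is guaranteed to follow its Neural Tangent Kernel in function space. For inputs on a sphere and Gaussian initialization the answer is $m^{\gamma+o(1)}$, where $\gamma=0.5864\ldots$ solves $\gamma=\frac12+(\gamma/3)^{3/2}$. Before this time the kernel dynamics are accurate to a negative power of $m$, for all input distributions and all targets simultaneously. After it no such bound holds. The regime is ended by rare neurons from the tail of the initialization, which align with the target and then grow exponentially. This gives a corrected law of spectral bias. On the circle, a frequency that the kernel learns at time $m^\beta$, with $\gamma<\beta\le1$, starts to be learned by the network at the earlier time $m^{1/2+(\beta/3)^{3/2}+o(1)}$. The exponent $\gamma$ does not depend on the dimension or on the variance of the initialization. It does depend on the tails, and by varying them it takes every value between $1/2$ and $1$.

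## 1 Introduction

Networks trained by gradient methods fit the smooth part of a target before its fine detail (Rahaman et al., 2019). The Neural Tangent Kernel (NTK) of Jacot et al. (2018) explains this spectral bias: at infinite width, each eigenfunction of the kernel is learned at a rate equal to its eigenvalue. Bowman and Montúfar (2022b) proved that finite networks trained on finite samples obey this law over the whole input space, up to a stopping time. They identify the stopping time as the limitation of their theory, and they point to evidence that the kernel later adapts to the target.

This leaves two questions. What is the true stopping time, and what happens when it is reached?

For the first there are two natural guesses. The network Hessian has size $m^{-1/2}$, which suggests time $\sqrt m$. This scale was predicted by Geiger et al. (2020), and Boix-Adserà and Littwin (2023) proved it optimal among all models with such a Hessian bound. On the other hand, the average neuron cannot move a unit distance before a time of order $m$.

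We show that both guesses are wrong for a standard network. A softplus neuron of radius $R$ feels frequency $k$ with strength about $e^{-\pi k/R}$. The few neurons of radius near $\sqrt{2\log m}$ therefore feel the unlearned frequencies polynomially more strongly than the neurons that make up the kernel. They are the first to move, and their motion determines both the stopping time and the way the kernel adapts.

### 1.1 Our Contributions

- We find the exact exponent $\gamma$ of the lifetime of the kernel regime, with upper and lower bounds in function space (Theorem 3.3).
- We find when a frequency beyond the kernel regime starts to be learned. The loss leaves its plateau abruptly, and the kernel grows by a polynomial factor in the direction of the target (Theorem 3.4).
- For uniform inputs, spectral bias holds outside the training set throughout the lifetime with polylogarithmically many samples (Corollary 3.5).
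- The same exponent governs the fastest neuron for fixed rough targets such as $|x_1|$ (Proposition 3.6).

### 1.2 Related Work

**Validity of the NTK approximation.** Chizat et al. (2019) bounded the linearization error on finite time intervals. Boix-Adserà and Littwin (2023) sharpened the bound, obtaining $O(T/\sqrt m)$ for two-layer networks, and asked what happens just beyond that range. Their matching lower bound is a one-parameter quadratic model. The condition $m\gtrsim T^2$ also appears in the stability analysis of Richards and Kuzborskij (2021). Nguyen and Mücke (2024) and Zhou et al. (2026) obtain minimax rates at polynomial width under source conditions on the target. We know of no earlier determination of the exact lifetime exponent in the setting studied here.

**Eigenfunction convergence rates.** Arora et al. (2019), Basri et al. (2019) and Cao et al. (2021) established spectral bias on the training set. Bowman and Montúfar (2022a,b) extended it to the test residual through a Duhamel formula, which they call damped deviations and which we also use. Murray et al. (2023) study the decay of the NTK spectrum for smooth activations.

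**Leverage scores and kernel adaptation.** We measure the kernel relative to its own regularization, as in the theory of random features (Bach, 2017; Rudi and Rosasco, 2017). Avron et al. (2017) observed that Fourier features from the Gaussian tail have outsized leverage. We show that in a trained network such features also become dynamically unstable. The last step of our escape argument follows Chizat and Bach (2018): a nearly homogeneous neuron that stays correlated with the residual must grow without bound. Alignment of the kernel with the target has been studied for small initialization by Atanasov et al. (2022). Here it occurs in the unmodified NTK scaling.

## 2 Preliminaries

### 2.1 Notation

Fix $d\ge2$ and let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. All limits are taken as $m\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $A\preceq B$ for $A\le m^{o(1)}B$, and "polylog" denotes a quantity bounded by a fixed power of $\log m$. The constant $C$ may change from line to line.

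### 2.2 NTK Dynamics

Let $\rho$ be an input distribution and $f^*$ a target. We run gradient flow on $\Phi(\theta)=\frac12\|f(\cdot\,;\theta)-f^*\|_\rho^2$ and write $f_t=f(\cdot\,;\theta(t))$, $r_t=f_t-f^*$ and $\Phi_t=\Phi(\theta(t))$. A finite training set is the case in which $\rho$ is an empirical measure.

The time-dependent NTK is $K_t(x,x')=\langle\nabla_\theta f(x;\theta(t)),\nabla_\theta f(x';\theta(t))\rangle$, and $K^\infty=\mathbb E K_0$. For signed measures we write $K\mu=\int K(\cdot,x)\,d\mu(x)$ and $K(\mu,\mu')=\int K\mu\,d\mu'$. We identify $g\in L^2(\rho)$ with the measure $g\rho$. Then
$$\partial_tr_t=-K_tr_t,\qquad \partial_t\Phi_t=-K_t(r_t,r_t)=-|\partial_t\theta|^2 .$$
The idealized kernel dynamics are $\bar r_t=\exp(-tK^\infty)r_0$.

### 2.3 Applicable Architectures

We consider the network
$$f(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^m\big[a_i\,\omega(w_i\cdot x)-a_i^0\,\omega(w_i^0\cdot x)\big],\qquad \omega(z)=\log(1+e^z).$$
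All neurons $\theta_i=(a_i,w_i)$ are trained, starting from $\theta_i^0=(a_i^0,w_i^0)$. Subtracting the initial output, as in Chizat et al. (2019), gives $f_0=0$ and leaves the kernel unchanged.

## 3 Main Results

The following two assumptions hold throughout.

**Assumption 3.1.** The distribution $\rho$ is supported on the unit sphere, and $\|f^*\|_\rho\le1$.

**Assumption 3.2.** The initial parameters are independent, with $a_i^0\sim N(0,1)$. The $w_i^0$ have a common rotation-invariant law such that, for some $b,q>0$,
$$-\log\mathbb P(|w|\ge R)=(b+o(1))R^q\qquad(R\to\infty).$$

Gaussian weights of any variance have $q=2$. When $\rho=\nu$, the spherical harmonics of degree $j$ are eigenfunctions of $K^\infty$, and we call their eigenvalue $\lambda_j$. Define
$$X(\beta)=\frac q2\Big(\frac{\beta}{q+1}\Big)^{1+1/q},\qquad \vartheta=\frac q{q+1},\qquad \bar s=(q+1)^{-1/q}<1 .$$
On $[0,1]$ we have $0\le X'\le\bar s/2$. Hence the equation
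$$\gamma=\tfrac12+X(\gamma)$$
has exactly one solution in $(\frac12,1)$. For $q=2$ we get $X(\beta)=(\beta/3)^{3/2}$ and $\gamma=0.5864\ldots$

**Theorem 3.3 (Lifetime of the kernel regime).** *Let $T=m^\tau$ with $\tau>0$ fixed.*

*(i) If $\tau<\gamma$, then w.h.p., simultaneously for all $\rho$ and $f^*$,*
$$\sup_{t\le T}\|r_t-\bar r_t\|_\rho\ \preceq\ \epsilon_m:=\min\Big\{m^{\tau-X(\tau)-1/2},\ \frac{T^{2-(3/2)^\vartheta}}{\sqrt m}\Big\},$$
*and $\epsilon_m$ is a negative power of $m$.*

*(ii) If $\tau>\gamma$, there are a distribution $\rho$ and deterministic targets $f_m^*$ with $\|f_m^*\|_\infty\le1$ such that w.h.p.*
$$\sup_{t\le T}\|r_t-\bar r_t\|_\rho\ \ge\ (\log m)^{-C}.$$

Part (ii) follows from a description of how a single frequency is learned.

**Theorem 3.4 (Spectral bias at finite width).** *Let $d=2$, $\rho=\nu$ and $f^*(\cos\varphi,\sin\varphi)=\cos k\varphi$, where $k=k_m$ is even. Suppose $\lambda_k=m^{-\beta+o(1)}$ with $\beta\in(0,1]$ and $\beta\ne\gamma$. There is $C=C(q)$ such that w.h.p.*
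$$\inf\big\{t:\Phi_t\le(1-(\log m)^{-C})\Phi_0\big\}=m^{\min\{\beta,\ 1/2+X(\beta)\}+o(1)} .$$
*If $\beta>\gamma$, then w.h.p. there are times $t_1=m^{1/2+X(\beta)+o(1)}$ and $t_2\in[t_1,\,t_1+\sqrt m(\log m)^C]$ with the following properties.*

*(a) The decrease $\Phi_0-\Phi_{t_1}$ is at most a negative power of $m$.*

*(b) Both $\Phi_{t_1}-\Phi_{t_2}$ and $\|f_{t_2}\|_\nu$ are at least $(\log m)^{-C}$.*

*(c) We have $K_0(f^*,f^*)\preceq m^{-\beta}$, whereas $\max_{t\le t_2}K_t(f^*,f^*)\ge m^{-1/2}(\log m)^{-C}$.*

### 3.1 Interpretation and Consequences

**Scaling with respect to the stopping time.** Take Gaussian weights. Then $\epsilon_m\le T^{0.69}/\sqrt m$, which is below $m^{-0.095}$ for every $\tau<\gamma$. As $\tau$ crosses $\gamma$, the worst-case error therefore jumps from $m^{-0.095}$ to an inverse polylogarithm.

Consider guarantees of the usual form "width $m\ge CT^p\varepsilon^{-p'}$ ensures error $\varepsilon$ up to time $T$". One holds for every $p>1/\gamma=1.705\ldots$ with a suitable $p'$. None holds for $p<1/\gamma$, whatever $p'$ is.

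**Adaptation of the kernel.** For $\gamma<\beta\le1$ we have $\frac12+X(\beta)<\beta$, so the finite network gets ahead of its infinite-width limit. With Gaussian weights, the frequency that the kernel learns at time $m$ starts to be learned at time $m^{0.692\ldots}$. The change takes place within a window of length about $\sqrt m$, which is polynomially shorter than the plateau before it.

**Dependence on the initialization.** The exponent $\gamma$ is continuous in $q$. It tends to $\frac12$ as $q\to0$ and to $1$ as $q\to\infty$. The two guesses of Section 1 are thus the limits of heavy and light tails.

**Scaling with respect to the number of samples.** The upper bound extends to the test residual.

**Corollary 3.5.** *Train on $n$ i.i.d. samples $(x,y)$ with $x\sim\nu$ and $|y|\le1$. Let $f^*=\mathbb E[y\mid x]$, and let $\bar r_t$ be the kernel dynamics in $L^2(\nu)$. There is $C$ such that, if $\tau<\gamma$ and $n\ge(\log m)^{2C}$, then w.h.p.*
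$$\sup_{t\le m^\tau}\|r_t-\bar r_t\|_\nu\le m^{o(1)}\epsilon_m+\frac{(\log m)^C}{\sqrt n}.$$

**Fixed targets.** The targets in Theorem 3.4 depend on $m$. The exponent also appears for targets that do not.

**Proposition 3.6.** *Let $\rho=\nu$. Let $f^*$ be a fixed target whose degree-$j$ component has norm at least $j^{-C}$ for all large even $j$, for example $|x_1|$. For $0<\tau<\gamma$, w.h.p.*
$$\max_i|\theta_i(m^\tau)-\theta_i^0|=m^{\tau-X(\tau)-1/2+o(1)} .$$

This exponent reaches zero exactly at $\tau=\gamma$. For Gaussian weights, the root mean square displacement at that time is still below $m^{-0.2}$.

### 3.2 Technical Comparison to Prior Work

For $L^2$ error $\varepsilon$ up to time $T$, Corollary 3.7 of Bowman and Montúfar (2022b) asks for $m=\tilde\Omega(T^8/\varepsilon^4)$ and $n=\tilde\Omega(T^6/\varepsilon^4)$. Their result covers deep architectures, and ours does not. In our setting with Gaussian weights, the power of $T$ in the width falls from $8$ to the optimal $1.705\ldots$ For uniform inputs the sample size needs no power of $T$.

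An argument using only the Hessian norm cannot go below the power $2$, by the lower bound of Boix-Adserà and Littwin (2023). We pass that barrier with the low effective rank of the Fisher information, which Bowman and Montúfar used to control the sample size. For us it says that the *mean square* leverage of a neuron is $m^{o(1)}$. The lifetime is then set by the *largest* leverage.

## 4 Proof Sketch

We describe the Gaussian case and put $R_m=\sqrt{2\log m}$.

**Which neurons make up the kernel.** A fraction $m^{-s^2}$ of the neurons have radius about $sR_m$. Each of them feels frequency $k$ with strength $m^{-z/s}$, where $z=\pi k/(R_m\log m)$. Hence $\lambda_k\approx\max_s m^{-s^2-2z/s}$. If $\lambda_k=m^{-\beta}$, the maximum is at $s=\sqrt{\beta/3}$ and $z=X(\beta)$.

**Which neurons move.** At time $m^\tau$ the frequencies with $\beta<\tau$ have been damped. The outermost neurons have $s=1$, and what remains of the residual moves them at speed at most $m^{-1/2-X(\tau)}$. They stay in place as long as $\tau<\frac12+X(\tau)$.

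**Escape.** When the target is a high frequency, the bulk damps the output so strongly that the outer neurons feel only the target. One of them locks onto its phase and moves outward, where the force is larger. At radius $k$ it starts to grow exponentially at rate about $m^{-1/2}$. This growth continues until the output has changed substantially.

## 5 Conclusion and Future Directions

For shallow softplus networks the stopping time in the theory of spectral bias is real, and its exponent is determined by the tail of the initialization. At that time rare neurons adapt the kernel to the target. In a deep network the tails of several layers compete, and it would be interesting to find the resulting exponent.

**Limitations.** We treat gradient flow, two layers and spherical inputs of fixed dimension. The $o(1)$ terms may decay slowly. Theorem 3.4 locates the onset of learning, measured by an inverse polylogarithmic decrease of the loss. We do not prove a decrease by a constant fraction, and we do not describe the dynamics after the first escape.

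## Appendix

- Appendix A estimates the harmonic coefficients of a neuron and the eigenvalues $\lambda_j$.
- Appendix B bounds leverage and the deviations of the kernel.
- Appendix C proves Theorem 3.3(i), Corollary 3.5 and Proposition 3.6.
- Appendix D proves Theorem 3.4 and Theorem 3.3(ii).

## A Harmonic Coefficients of a Neuron

Let $N_j\le(j+2)^C$ be the dimension of the space of harmonics of degree $j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. Then $|P_j|\le1$ on $[-1,1]$ and $\int P_j(x_1)^2d\nu=1/N_j$. The degree-$j$ component $\mu_j$ of a signed measure $\mu$ satisfies $\|\mu_j\|_\nu^2\le N_j\|\mu\|_{TV}^2$.

Put $G_\mu(w)=\int\omega(w\cdot x)\,d\mu(x)$ and $g_\mu(a,w)=(G_\mu(w),a\nabla G_\mu(w))$. Then
$$\partial_t\theta_i=-\frac{g_{r_t}(\theta_i)}{\sqrt m},\qquad K_t(\mu,\mu')=\frac1m\sum_ig_\mu(\theta_i)\cdot g_{\mu'}(\theta_i),\qquad K^\infty(\mu,\mu)=\sum_j\lambda_j\|\mu_j\|_\nu^2 .$$
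For a unit vector $v$, the Funk–Hecke formula gives
$$G_\mu(Rv)=\sum_jc_j(R)\mu_j(v),\qquad c_j(R)=\int\omega(Rx_1)P_j(x_1)\,d\nu .$$
Since $\omega(z)-z/2$ is even, only the degrees in $\mathcal J=\{0,1,2,4,6,\dots\}$ contribute. Define
$$E_j(R)=\exp\big(-j\operatorname{arsinh}(\pi/R)\big).$$

We use two classical facts of Bernstein about the ellipse with foci $\pm1$ and semi-minor axis $\sinh\alpha$. A function that is analytic and bounded by $M$ inside it is within $2Me^{-n\alpha}/(e^\alpha-1)$ of a polynomial of degree $n$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). A polynomial of degree $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{j\alpha}$ on the ellipse.

**Lemma A.1.** *There is $C=C(d)$ such that the following hold for all $R\ge2$.*

*(a) If $Y$ is a harmonic of degree $j$ with $\|Y\|_\nu=1$ and $|w|\le R$, then*
$$|G_{Y\nu}(w)|/R+|\nabla G_{Y\nu}(w)|+\|\nabla^2G_{Y\nu}(w)\|\le(j+2)^CE_j(R).$$
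*In particular $|c_j(R)|/R$ and $|c_j'(R)|$ obey the same bound.*

*(b) For even $j\ge2$, the function $A_j=(-1)^{j/2+1}c_j$ satisfies $\min\{A_j(R)/R,\,A_j'(R)\}\ge j^{-C}E_j(R)$.*

*(c) If $d=2$, then $RA_j'(R)\le jA_j(R)$.*

*Proof.* (a) If $j\le R+3$, then $E_j(R)$ is bounded below by a constant. The claim follows from $|\omega(z)|\le1+|z|$ and $|\omega'|,|\omega''|\le1$.

Otherwise let $\alpha=(1-1/j)\operatorname{arsinh}(\pi/R)$, so that $R\sinh\alpha\le(1-1/j)\pi$. The singularities of $\omega$ nearest to the real axis are $\pm i\pi$. Hence for $p\le2$ the function $t\mapsto\omega^{(p)}(|w|t)$ is analytic and bounded by $j^C$ inside the ellipse. It is therefore within $j^CE_j(R)$ of a polynomial of degree $j-3$. In
$$\nabla^pG_{Y\nu}(w)=\int\omega^{(p)}(w\cdot x)\,x^{\otimes p}\,Y\,d\nu,$$
that polynomial contributes zero by orthogonality.

(b) The product formula for $\cosh$ gives $\omega(z)=z/2+\log2+\sum_{l\text{ odd}}\log(1+z^2/(\pi l)^2)$, with $l\ge1$. Writing $t=x_1$ and $y_l=\pi l/R$, we obtain
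$$c_j(R)=\sum_{l\text{ odd}}h_j(y_l),\qquad h_j(y)=\int\log(1+t^2/y^2)P_j(t)\,d\nu .$$
The quotient $(P_j(t)-P_j(iy))/(t^2+y^2)$ is a polynomial of degree $j-2$, so it is orthogonal to $P_j$. Therefore
$$h_j'(y)=2y\int\frac{P_j(t)}{t^2+y^2}\,d\nu=\frac{2y}{P_j(iy)}\int\frac{P_j(t)^2}{t^2+y^2}\,d\nu .$$
The roots of $P_j$ are real and symmetric, so $P_j(iy)$ has sign $(-1)^{j/2}$. Also $|P_j(iy)|\le e^{j\operatorname{arsinh}y}$. Since $h_j(\infty)=0$, it follows that $A_j>0$ and
$$A_j'(R)\ge\frac{2}{RN_j}\sum_{l\text{ odd}}\frac{y_l^2}{1+y_l^2}\,e^{-j\operatorname{arsinh}y_l}.$$

For $1\le R\le20j$, keep the term $l=1$. For $R>20j$, keep the terms with $y_l\in[1/j,2/j]$, of which there are at least $R/(10j)$. In both cases $A_j'(R)\ge j^{-C}E_j(R)$. Now integrate over $[(1-1/j)R,R]$, on which $E_j$ varies by a bounded factor. This gives the bound on $A_j$.

(c) For $d=2$, the Fourier series of $\log(y^2+\cos^2\varphi)$ gives $|h_j(y)|=(2/j)e^{-j\operatorname{arsinh}y}$. Applying $R\partial_R$ multiplies the $l$-th term of $A_j$ by $jy_l/\sqrt{1+y_l^2}\le j$. ∎

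Set $u_j=\min_{R>0}(bR^q+2\pi j/R)$ for $j\ge1$, and $u_0=0$. This is a constant multiple of $j^\vartheta$. Let $R_m=(b^{-1}\log m)^{1/q}$. Computing the minimum shows that
$$\frac{\pi j}{R_m}=X\Big(\frac{u_j}{\log m}\Big)\log m .\tag{1}$$

**Lemma A.2.** *Let $\tilde R=|w|+3$ and fix $p>0$. As $j\to\infty$,*
$$\mathbb E\big(\tilde RE_j(\tilde R)\big)^p\le\exp\big(-((p/2)^\vartheta-o(1))u_j\big).$$
*Moreover $\lambda_j>0$ for $j\in\mathcal J$, and $\lambda_j=e^{-(1+o(1))u_j}$ along even $j$.*

*Proof.* Let $R_j^*\to\infty$ be the minimizer defining $u_j$, and fix $\delta>0$. For $i\ge0$, the event $i\delta R_j^*\le|w|<(i+1)\delta R_j^*$ contributes at most
$$(C(i+1)R_j^*)^p\exp\Big(-(1-o(1))\Big[b(i\delta R_j^*)^q+\frac{p\pi j}{(i+1)\delta R_j^*}\Big]\Big),$$
uniformly in $i$. The bracket divided by $u_j$ does not depend on $j$ and grows like $i^q$. The sum is thus governed by the smallest bracket. As $\delta\to0$, this tends to $\min_R(bR^q+p\pi j/R)=(p/2)^\vartheta u_j$.

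The upper bound on $\lambda_j=\mathbb E|g_{Y\nu}|^2$ follows from the case $p=2$ and Lemma A.1(a). For the lower bound, use $\lambda_j\ge\mathbb E\,c_j(|w|)^2$, restrict to $|w|\in[R_j^*,2R_j^*]$ and apply Lemma A.1(b). Positivity holds because $c_j(R)\ne0$ for $j\in\mathcal J$ and $R\ge2$. ∎

## B Leverage and Kernel Deviations

Fix $T=m^\tau$ with $0<\tau<1$, and put $\varpi_j=1/(2(j+1)^2N_j)$. Define a Hilbert norm on signed measures by
$$\|\mu\|_T^2=\sum_j(\lambda_j+\varpi_j/T)\|\mu_j\|_\nu^2 .$$
It does not depend on $\rho$, and for $g\in L^2(\rho)$ it satisfies
$$K^\infty(g,g)\le\|g\|_T^2\le K^\infty(g,g)+\|g\|_\rho^2/T .\tag{2}$$

With the constant of Lemma A.1, define the leverage at radius $R\ge2$ by
$$L(R)=R\sum_{j\in\mathcal J}(j+2)^CE_j(R)(\lambda_j+\varpi_j/T)^{-1/2}.$$
It increases with $R$. By Lemma A.1(a),
$$|G_\mu(w)|+|\nabla G_\mu(w)|+\|\nabla^2G_\mu(w)\|\le L(R)\|\mu\|_T\qquad(|w|\le R).\tag{3}$$

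**Lemma B.1.** *(a) For fixed $p\ge2$, $\ \mathbb E\,L(|w|+3)^p\preceq T^{p/2-(p/2)^\vartheta}$.*

*(b) Uniformly for $\bar sR_m\le R\le\mathrm{polylog}$, $\ L(R)\preceq m^{\tau/2-X(\tau)R_m/R}$.*

*Proof.* (a) By Lemma A.2, the $j$-th term of $L(|w|+3)$ has $L^p$ norm at most
$$C\exp\big(\tfrac12\min\{u_j,\log T\}-p^{-1}(p/2)^\vartheta u_j+o(u_j)\big).$$
Since $p^{-1}(p/2)^\vartheta\le\frac12$, the leading exponent is largest at $u_j=\log T$. There are polylogarithmically many terms before this point, and after it they decay like a stretched exponential. Minkowski's inequality gives the claim.

(b) Put $\beta_j=u_j/\log m$. By (1), a term with $\beta_j\le\tau$ is $\preceq m^{\beta_j/2-X(\beta_j)R_m/R}$. This exponent is nondecreasing in $\beta_j$, because $X'\le\bar s/2$. Let $J$ be the first degree with $\beta_J>\tau$. The remaining terms sum to at most $\sqrt T(JR)^CE_J(R)$, which obeys the same bound. ∎

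For a bilinear form $B$ let $\|B\|_*=\sup|B(\mu,\mu')|/(\|\mu\|_T\|\mu'\|_T)$. Write $L_i=L(|w_i^0|+3)$ and $\Delta_i=|\theta_i(t)-\theta_i^0|$.

**Lemma B.2.** *W.h.p. the initialization satisfies $\max_i|a_i^0|\le\log m$, $\ \max_i|w_i^0|\le(1+o(1))R_m$, and*
$$\max_iL_i\preceq m^{\tau/2-X(\tau)},\qquad\frac1m\sum_iL_i^2\preceq1,\qquad\frac1m\sum_iL_i^3\preceq T^{3/2-(3/2)^\vartheta}.$$
*On the same event the following holds for every set $O$ of neurons. If $|\theta_i(t)|\le\mathrm{polylog}$ for $i\in O$ and $\Delta_i\le1$ for $i\notin O$, then*
$$\|K_t-K^\infty\|_*\preceq\sqrt{T/m}+\frac1m\sum_{i\notin O}L_i^2\Delta_i+\frac{|O|\,T}m .\tag{4}$$

*Proof.* The first claims follow from union bounds, Lemma B.1 and Markov's inequality.

The form $K_0$ is an average of $m$ independent forms with mean $K^\infty$. The $i$-th has rank at most $d+1$, and by (3) its norm is at most $(1+(a_i^0)^2)L_i^2$. Computing the variance in the Hilbert–Schmidt norm gives
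$$\mathbb E\|K_0-K^\infty\|_*^2\le C\,\mathbb EL_1^4/m\preceq T/m .$$
Markov's inequality gives the first term of (4).

If $\Delta_i\le1$, then (3) gives $|g_\mu(\theta_i)|\preceq L_i\|\mu\|_T$ and $|g_\mu(\theta_i)-g_\mu(\theta_i^0)|\preceq L_i\Delta_i\|\mu\|_T$. This gives the second term.

For $i\in O$, Lemma B.1(b) gives $|g_\mu|\preceq\sqrt T\|\mu\|_T$ at both $\theta_i(t)$ and $\theta_i^0$. This gives the third term. ∎

## C The Kernel Regime

### C.1 Proof of Theorem 3.3(i)

Work on the event of Lemma B.2, which involves neither $\rho$ nor $f^*$. Put $\kappa=\frac12+X(\tau)-\tau$. Then $\kappa>0$ because $\tau<\gamma$.

Let $t^*\le T$ be the largest time up to which all $\Delta_i\le1$ and $\|K_t-K^\infty\|_*\le\frac12$. For $t\le t^*$, (2) gives
$$K_t(r_t,r_t)\ge\tfrac12\|r_t\|_T^2-\|r_t\|_\rho^2/T .$$
Since $\int K_t(r_t,r_t)\,dt\le\Phi_0\le\frac12$ and $\|r_t\|_\rho\le1$, it follows that
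$$\int_0^{t^*}\|r_t\|_T^2\,dt\le3 .\tag{5}$$
By (3) and the Cauchy–Schwarz inequality,
$$\Delta_i\preceq L_i\sqrt{T/m}\preceq m^{-\kappa}.\tag{6}$$

Insert each of these two bounds in (4), with $O$ empty. We have $\sqrt{T/m}\le\epsilon_m$, because $X(\tau)\le\tau/2$ and $\vartheta<1$. Hence
$$\epsilon:=\sup_{t\le t^*}\|K_t-K^\infty\|_*\preceq\epsilon_m .$$
Both conditions defining $t^*$ therefore hold strictly, so $t^*=T$.

The difference $e_t=r_t-\bar r_t$ solves $\partial_te_t=-K^\infty e_t-(K_t-K^\infty)r_t$ with $e_0=0$. By (2) and Young's inequality,
$$\partial_t\|e_t\|_\rho^2+\|e_t\|_T^2\le\frac2T\|e_t\|_\rho^2+\epsilon^2\|r_t\|_T^2 .$$
Grönwall's inequality and (5) now give, for all $t\le T$,
$$\|e_t\|_\rho^2+\int_0^t\|e_s\|_T^2\,ds\le25\epsilon^2 .\tag{7}$$
This proves the claim. ∎

### C.2 Proof of Corollary 3.5

Let $\mu_t=\frac1n\sum_l(f_t(x_l)-y_l)\delta_{x_l}$, and apply C.1 to the empirical measure. This gives $\int_0^T\|\mu_t\|_T^2dt\le3$, $\ \epsilon\preceq\epsilon_m$ and $|w_i|\le2R_m$.

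From now on identify functions with measures through $\nu$, and put $\xi_t=\mu_t-r_t\nu$. Then $e_t=r_t-\bar r_t$ is the sum of the solutions, started at zero, of
$$\partial_te^{(1)}=-K^\infty e^{(1)}-(K_t-K^\infty)\mu_t,\qquad\partial_te^{(2)}=-K^\infty e^{(2)}-K^\infty\xi_t .$$
The proof of (7) gives $\|e_t^{(1)}\|_\nu\le5\epsilon$. Solving the second equation degree by degree gives
$$\|(e_t^{(2)})_j\|_\nu\le\min\{1,T\lambda_j\}\sup_{s\le T}\|(\xi_s)_j\|_\nu .$$

Let $D=(\log m)^{2+1/q}$. By Lemma A.2, the degrees above $D$ contribute at most $m^{-10}$. By Lemma A.1(a), $f_s$ is within $m^{-10}$ in sup norm of its projection on the degrees at most $D$.

An orthonormal basis $(Y_\alpha)$ for those degrees has polylogarithmic size and polylogarithmic sup norms. By Chebyshev's inequality, w.h.p. the empirical means of all $Y_\alpha Y_{\alpha'}$ and all $yY_\alpha$ are within $\mathrm{polylog}/\sqrt n$ of their expectations. Hence
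$$\sup_t\|e_t^{(2)}\|_\nu\le\frac{\mathrm{polylog}}{\sqrt n}\Big(1+\sup_s\|f_s\|_\nu\Big)+m^{-9}.$$
Finally $\|f_s\|_\nu\le1+\|e_s\|_\nu$. The resulting multiple of $\sup_s\|e_s\|_\nu$ is absorbed once $C$ is large enough. ∎

### C.3 Proof of Proposition 3.6

The upper bound is (6). For the lower bound put $g=\int_0^T\bar r_t\,dt$, so that $\|g\|_T\le2\sqrt T$. By (3) and (5)–(7),
$$\big|a_i(T)-a_i^0+m^{-1/2}G_g(w_i^0)\big|\preceq m^{-2\kappa}.\tag{8}$$

Fix $s\in(\bar s,1)$ and let $R\in[sR_m,2R_m]$. By Lemma B.1(b),
$$\sup_{|v|=1}|G_g(Rv)|\preceq m^{\tau-X(\tau)R_m/R}.$$
Choose an even degree $J$ with $u_J/\log m\to\tau$. Then
$$\|g_J\|_\nu=\|f_J^*\|_\nu\,\frac{1-e^{-T\lambda_J}}{\lambda_J}\ge m^{\tau-o(1)} .$$
By Lemma A.1(b) and (1), the $L^2(\nu)$ norm of $v\mapsto G_g(Rv)$ is at least $A_J(R)\|g_J\|_\nu\ge m^{\tau-X(\tau)R_m/R-o(1)}$.

The sup norm and the $L^2$ norm thus agree up to $m^{o(1)}$. So $|G_g(Rv)|$ exceeds half its $L^2$ norm on a set of directions of measure $m^{-o(1)}$.

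W.h.p. there are $m^{1-s^q+o(1)}$ neurons with radius in $[sR_m,2R_m]$. Their directions are uniform and independent of their radii. Hence w.h.p. one of them has $|G_g(w_i^0)|\ge m^{\tau-X(\tau)/s-o(1)}$. Combine this with (8) and let $s\to1$.

The target $|x_1|$ satisfies the hypothesis by Lemma A.1(b), on letting $R\to\infty$. ∎

## D Escape from the Kernel Regime

### D.1 Proof of Theorem 3.4

If $\beta<\gamma$, apply Theorem 3.3(i) with $\tau\in(\beta,\gamma)$. It shows that $\Phi_t$ differs from $e^{-2\lambda_kt}\Phi_0$ by at most a negative power of $m$ for $t\le m^\tau$, and the claim follows.

Now let $\beta>\gamma$. It suffices to prove (a)–(c), since they imply the formula for the onset time. Write $Y=f^*$ and $\tau_e=\frac12+X(\beta)<\beta$. By Lemma A.2 and (1), $k$ has order $R_m\log m$, and
$$E_k(R)=m^{-X(\beta)R_m/R+o(1)}\quad\text{uniformly for }R\ge\bar sR_m .\tag{9}$$

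**Choice of parameters.** Put $c=(\beta-\tau_e)(1-\bar s)/4$. For $s\in(\bar s,1)$ define
$$\eta=1-s^q,\qquad h=\tfrac12X(\beta)(1/s-1),\qquad\tau=\tau_e+h .$$
Both $\eta$ and $h$ tend to zero as $s\to1$. We may therefore fix $s$ such that
$$\tau+\eta<\beta,\qquad(\beta-\tau)(1-\bar s/s)-\eta>3c,\qquad h<c .\tag{10}$$

Let $T=m^\tau$ and $R_0=sR_m$. Call a neuron *inner* if $|w_i^0|\le R_0-1$, and *outer* otherwise. Write $A=A_k$. For $w=R(\cos\varphi,\sin\varphi)$ we have $G_Y(w)=A(R)\cos\psi$, where $\psi$ is $k\varphi$ or $k\varphi+\pi$ according to the sign of $c_k$.

W.h.p. the event of Lemma B.2 holds together with the following three.

- The number of outer neurons is $\preceq m^\eta$.
- With $\tilde R_i=|w_i^0|+3$, we have $\frac1m\sum_i(\tilde R_iE_k(\tilde R_i))^2\preceq m^{-\beta}$.
- Some neuron, which we call the *seed*, starts with $R\ge(1-o(1))R_m$, $a\ge1$ and $\cos\psi\ge\frac12$.

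The first two follow from Markov's inequality and Lemma A.2. The third holds because radius, direction and outer weight are independent.

Let $t_1$ be the first time at which one of the following occurs:

- $t=T$;
- some $|w_i|$ equals $k$;
- some $|a_i|$ equals $(\log m)^{C_1}$, where $C_1=C_1(q)$ is fixed in Step 3;
- some inner neuron has $\Delta_i=m^{-h/2}$.

Steps 1–4 concern times $t\le t_1$.

**Step 1: the output exerts a negligible force.** Apply (4) with $O$ the set of outer neurons. By (10) and $\beta\le1$, the quantity $\epsilon=\sup_{t\le t_1}\|K_t-K^\infty\|_*$ is at most a negative power of $m$.

Using Lemma A.1(a) for the inner neurons and $|g_Y|\le\mathrm{polylog}$ for the outer ones, we get
$$K_t(Y,Y)\preceq m^{-\beta}+m^{\eta-1}\preceq m^{\eta-\beta}.\tag{11}$$
At $t=0$ the first of these estimates applies to every neuron, so $K_0(Y,Y)\preceq m^{-\beta}$.

Duhamel's formula reads
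$$f_t=\int_0^te^{-(t-t')K^\infty}\big[K_{t'}Y-(K_{t'}-K^\infty)f_{t'}\big]\,dt' .$$
In the norm dual to $\|\cdot\|_T$, the bracket is at most $2K_{t'}(Y,Y)^{1/2}+\epsilon\|f_{t'}\|_T$, by the Cauchy–Schwarz inequality for $K_{t'}$. As a map from the dual norm to $\|\cdot\|_T$, the operator $e^{-uK^\infty}$ has norm
$$\sup_j(\lambda_j+\varpi_j/T)e^{-u\lambda_j}\le\min\{C,1/u\}+1/T .$$
Its integral over $[0,T]$ is $O(\log m)$. The term containing $\epsilon$ can therefore be absorbed, which gives
$$\|f_t\|_T\preceq m^{(\eta-\beta)/2}.\tag{12}$$

Now use Lemma B.1(b), (9), (10) and the inequality $X(\beta)-X(\tau)\le\bar s(\beta-\tau)/2$. For $R_0\le R\le k$ they give
$$\frac{L(R)\|f_t\|_T}{E_k(R)}\preceq m^{[\eta-(\beta-\tau)(1-\bar s/s)]/2}\le m^{-3c/2}.\tag{13}$$

**Step 2: the inner neurons stay in place.** By Lemma A.1(a), (3), (9) and (13), a neuron in the disc $|w|\le R_0$ has speed $\preceq m^{-1/2-X(\beta)/s}$. The total distance it travels while in the disc is thus $\preceq m^{-h}$. In particular, the displacement of an inner neuron is never what stops the clock at $t_1$.

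**Step 3: a neuron that moves outward locks onto the target.** Outside the disc, (13) and Lemma A.1(b) put the gradient flow in the form
$$\sqrt m\,\dot a=A(\cos\psi+\zeta_1),\qquad\sqrt m\,\dot R=aA'(\cos\psi+\zeta_2),\qquad\sqrt m\,\dot\psi=-\frac{ak^2A}{R^2}(\sin\psi+\zeta_3).\tag{14}$$
Here $A$ and $A'$ are evaluated at $R$, and $|\zeta_l|\le\zeta:=m^{-c}$. For $a\ne0$ put $\chi=\operatorname{sign}(a)\cos\psi$. Writing $\pm\zeta$ for a term of modulus at most $\zeta$, we have
$$\sqrt m\,\partial_t|a|=A(\chi\pm\zeta),\qquad\sqrt m\,\dot R=|a|A'(\chi\pm\zeta),\qquad\sqrt m\,\dot\chi\ge\frac{|a|k^2A}{R^2}(1-\chi^2-\zeta).\tag{15}$$

Call a neuron *captured* if $R\ge R_0$, $a\ne0$ and $\chi\ge2\zeta$. Call it *locked* if moreover $\chi\ge\frac12$. For a captured neuron, $|a|$ and $R$ increase, and $\chi$ increases whenever $\chi\le\frac12$. Both states are therefore permanent. We follow a neuron through three phases.

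*Before capture.* Outside the disc we have, for almost every $t$,
$$\sqrt m\,\partial_t|a|\le3\zeta A,\qquad\sqrt m\,\dot R\le3\zeta|a|A' .$$
As long as $R\le\max_i|w_i^0|+1$, both $A$ and $A'$ are $\preceq m^{-X(\beta)}$. Together with Step 2, this shows that $|a|$ and $R$ increase by at most $m^{o(1)}(m^{h-c}+m^{-h})=o(1)$.

*Between capture and locking.* Here $1-\chi^2-\zeta\ge\frac12$. By (15) and Lemma A.1(c),
$$\partial_t\log R\le\frac2k\,\dot\chi,\qquad\partial_t(a^2)\le\frac{4R^2}{k^2}\,\dot\chi .$$
Hence $R\le2R_m$ and $|a|\le2\log m$ until the neuron locks.

*After locking.* Now $\chi\pm\zeta\in[\frac13,\frac43]$, so
$$\frac A{2A'}\le\frac{d(a^2)}{dR}\le\frac{8A}{A'},\qquad\text{where}\quad\frac Rk\le\frac A{A'}\le Rk^C$$
by Lemma A.1. The upper bound keeps $|a|$ below a fixed power of $k$, and we choose $C_1$ so that $(\log m)^{C_1}$ exceeds this power. The lower bound shows that $|a|\ge1$ by the time $R$ reaches $k$.

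We conclude that either $t_1=T$, or at time $t_1$ some locked neuron has $R=k$ and $|a|\ge1$.

**Step 4: the escape time.** The seed is locked from the start. By (15), Lemma A.1(b) and (9), it satisfies $\sqrt m\,\dot R\ge m^{-X(\beta)-o(1)}$. Since its radius is at most $k$ up to time $t_1$, we get $t_1\le m^{\tau_e+o(1)}<T$.

Conversely, a neuron that reaches radius $k$ must first travel a unit distance within radius $(1+o(1))R_m$. There its speed is $\preceq m^{-\tau_e}$. Hence $t_1=m^{\tau_e+o(1)}$.

By (11) and (12), both
$$\Phi_0-\Phi_{t_1}=\int_0^{t_1}K_t(r_t,r_t)\,dt\qquad\text{and}\qquad|\langle f_{t_1},Y\rangle_\nu|=\Big|\int_0^{t_1}K_t(Y,r_t)\,dt\Big|$$
are $\preceq m^{\tau+\eta-\beta}$. By (10) this is a negative power of $m$, which proves (a).

**Step 5: exponential growth changes the output.** By Lemma A.1(b), there is $\sigma=k^{-C}$ such that $A(R)\ge\sigma R$ and $A'(R)\ge\sigma$ for all $R\ge k$. Put
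$$\delta=\sigma/12,\qquad W=3\sqrt m\,\sigma^{-1}\log m .$$
At all times $|G_{f_t}(w)|\le(1+R)\|f_t\|_\nu$ and $|\nabla G_{f_t}(w)|\le\|f_t\|_\nu$. So while $\|f_t\|_\nu\le\delta$, equations (14) and (15) hold for all $R\ge k$ with $\zeta=\frac16$, whatever the other neurons do.

Suppose that $\|f_t\|_\nu\le\delta$ throughout $[t_1,t_1+W]$. Then the neuron found in Step 3 remains locked and satisfies
$$\sqrt m\,\partial_t(|a|+R)\ge\tfrac\sigma3(|a|+R).$$
Thus $|a|+R\ge km$ at time $t_1+W$. This contradicts $|\theta(t_1+W)-\theta(t_1)|^2\le W\Phi_0$.

Hence there is $t_2\in[t_1,t_1+W]$ with $\|f_{t_2}\|_\nu\ge\delta$. Expanding the inequality $\Phi_{t_2}\le\Phi_0$ gives
$$\langle f_{t_2},Y\rangle_\nu\ge\tfrac12\|f_{t_2}\|_\nu^2\ge\delta^2/2 .\tag{16}$$

**Step 6: the loss decreases and the kernel adapts.** Let $\mathcal D=\Phi_{t_1}-\Phi_{t_2}$ and $v=\theta(t_2)-\theta(t_1)$. Then $|v|^2\le W\mathcal D$.

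Up to an additive constant, $\langle f,Y\rangle_\nu=m^{-1/2}\sum_ia_iG_Y(w_i)$. Its gradient at $\theta(t)$ has norm $K_t(Y,Y)^{1/2}$. Expand it to first order at $\theta(t_1)$. Since $|\nabla G_Y|\le1$ and $\|\nabla^2G_Y\|\le1$, the remainder from neuron $i$ is at most $(1+|a_i(t_1)|)|v_i|^2/\sqrt m$. By (16),
$$\frac{\delta^2}2\le|\langle f_{t_1},Y\rangle_\nu|+\big(K_{t_1}(Y,Y)\,W\mathcal D\big)^{1/2}+\big(1+(\log m)^{C_1}\big)\frac{W\mathcal D}{\sqrt m}.$$
The first term on the right is at most a negative power of $m$ by Step 4. So is the second, by (11) and $\beta-\eta>\tau>\frac12$. Both $1/\delta$ and $W/\sqrt m$ are polylogarithmic. Therefore $\mathcal D\ge(\log m)^{-C}$, which completes (b).

Finally, (16), Step 4 and the Cauchy–Schwarz inequality give
$$\frac{\delta^2}4\le\langle f_{t_2}-f_{t_1},Y\rangle_\nu\le\max_{t\le t_2}K_t(Y,Y)^{1/2}\sqrt{W\Phi_0}.$$
This proves (c). ∎

### D.2 Proof of Theorem 3.3(ii)

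Let $\rho$ be uniform on a great circle. The restriction of the network to this circle involves only the components of the $w_i$ in its plane, and only those components move. They are rotation invariant and satisfy Assumption 3.2 with the same $b$ and $q$. Indeed, projection never increases the radius, and with positive probability it preserves any fixed fraction less than one of it. We may therefore assume $d=2$.

Given $\tau>\gamma$, choose $\beta\in(\gamma,1]$ so close to $\gamma$ that $\tau_e=\frac12+X(\beta)<\tau$. By Lemma A.2 there are even $k_m$ with $\lambda_{k_m}=m^{-\beta+o(1)}$. Take $f_m^*=\cos k_m\varphi$.

By Theorem 3.4, w.h.p. there is a time $t_2=m^{\tau_e+o(1)}\le m^\tau$ with $\|f_{t_2}\|_\rho\ge(\log m)^{-C}$. At that time the output of the kernel dynamics has norm at most $t_2\lambda_{k_m}=m^{\tau_e-\beta+o(1)}$. Since $\tau_e<\beta$, the triangle inequality completes the proof. ∎
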